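# Spatially Controlled Relay Beamforming: QoS Collapse of 2-Stage Optimal Policies under Strong Shadowing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalogerias and Petropulu steer amplify-and-forward relays by maximizing the expected Quality-of-Service (QoS) of the next time slot, and show that, for large correlation time, the resulting QoS is approximately nondecreasing. We determine how badly exact monotonicity can fail in their channel model. We consider one relay on a grid and fix all parameters arbitrarily, including the correlation time, except for the shadowing power $\eta^2$, which is taken sufficiently large. On the plane, with path loss exponent $\ell$, the exactly optimal 2-stage policy retains at most a fraction $Ct^{-\ell}$ of its initial QoS in every slot $t\le e^{c\eta^2}$. Its crude first order approximation retains at least one half. On an infinite corridor with $\ell>1$, the loss continues indefinitely: the QoS accumulated over $T$ slots lies between constant multiples of $T^{1/2-\theta}$ and $T^{1/2+\theta}$, where $\theta=e^{-c\eta^2}$. A relay that never moves accumulates order $T$. The proof shows that the optimally controlled relay diffuses away from the terminals.

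**Keywords.** Spatially Controlled Relay Beamforming, Myopic Policies, Log-Normal Shadowing, Kalman Filtering, Lamperti's Problem, Stochastic Programming.

## 1 Introduction

Shadowing is correlated in space and time, so a mobile relay can use past Channel State Information (CSI) to predict where the channel will be good. In [1], following [2], this idea is formulated as a 2-stage stochastic program. In each slot, the relay moves to the reachable position with the largest conditional expected Signal-to-Interference+Noise Ratio (SINR). Two closed form approximations of this rule, of first and second order, are also proposed there. Subsequent work carried predictive selection over to millimeter wave networks [3] and studied learned motion policies [4].

The performance guarantee of [1, Theorem 7] states that, if the correlation time $\gamma$ is large, the expected QoS does not decrease from one slot to the next, up to a small, unquantified slack. It is natural to ask whether the slack can be removed. More modestly, one might ask whether the optimal policy always keeps a fixed fraction of the QoS of a relay that stays still.

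We show that both questions have negative answers, *for every* $\gamma$, already for a single relay, once shadowing is sufficiently strong and the terrain is large. On the planar grid with the nine moves used in [1], the QoS decays polynomially over an exponentially long horizon, while the first order heuristic does not suffer this loss (Theorem 1). On an infinite corridor with $\ell>1$, the time averaged QoS tends to zero, and we identify its decay exponent as $1/2$, up to an error exponentially small in $\eta^2$ (Theorem 2). The second order heuristic fails in the same way as the exact policy.

The cause is that the mean of a log-normal variable increases with its log-variance. Under strong shadowing, the relay therefore prefers the position it knows least about, and runs straight ahead, away from its own measurements. Only a rare, large observation turns it around. Over long horizons it performs a persistent random walk, which path loss biases by $O(1/|x|)$ at distance $|x|$. This is exactly the critical order for confinement, so the outcome depends on the size of the constant.

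Myopic policies are known to lose a factor $\Omega(n)$ on specially designed restless bandits with $n$ arms [5]. Here the model is prescribed, and the policy loses even to the constant policy at its own starting point. Walks with drift of order $1/|x|$ go back to Lamperti [6]. The closest results are those of Georgiou and Wade [7] and Lo and Wade [8], on walks with a finite internal state. We borrow from this literature the use of a Lyapunov function with a state dependent corrector; see also [9]. Those theorems do not apply directly, because our internal state is an infinite dimensional posterior and the move is a discontinuous function of it. Most of the work lies in controlling near ties between moves and in constructing the corrector (Appendix B).

*Notation.* We write $\langle x\rangle=1+|x|$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on all model parameters *except* $\eta$. Constants $c_s,C_s$ may also depend on $\eta$, through the multiple $s$ of $\eta$ defined in Section 3. No constant depends on time, on the observed history, or on how ties are broken. Constants may change from line to line, and $\eta$ is always assumed sufficiently large.

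## 2 System Model

We use the model of [1] with one relay. Its position in slot $t\ge1$ is $X_t$, with $X_1=0$. The terrain is either

- the *plane* $\mathbb Z^2$, with moves in $\{-1,0,1\}^2$, or
- the *corridor* $\mathbb Z\times\{0\}$, identified with $\mathbb Z$, with moves in $\{-1,0,1\}$.

A position is *feasible* if it is one move away from $X_t$. Over a horizon $T$, the terrain may be cut down to a box of half-width $T$ without changing anything, so each finite horizon statement below concerns a compact instance of [1]. The source and destination occupy distinct points $p_S,p_D\in\mathbb R^2$ off the terrain.

Let $A=P_0|f|^2/\sigma^2$ and $B=P_c|g|^2/\sigma_D^2$ be the signal-to-noise ratios of the two hops, where $f,g$ are the channel fields. With the optimal relay weight, the SINR at position $x$ in slot $t$ is [1, Section 4.3]
$$V(x,t)=\frac{A(x,t)B(x,t)}{A(x,t)+B(x,t)+1}.$$
In slot $t$, the relay observes $A(X_t,t)$ and $B(X_t,t)$. The $\sigma$-algebra $\mathscr F_t$ contains all observations so far and any independent randomness used to break ties. The next position $X_{t+1}$ is $\mathscr F_t$-measurable. The QoS is
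$$Q(t)=\mathbb E\,V(X_t,t).$$

## 3 Spatiotemporal Channel Modeling & Prediction

### 3.1 The Channel Model

As in [1, Section 3], each channel gain, in dB, is the sum of a constant, a path loss term with exponent $\ell>0$, Gaussian shadowing, and Gaussian multipath fading. Put
$$a=e^{-1/\beta},\qquad\varphi=e^{-1/\gamma},\qquad\kappa=e^{-|p_S-p_D|/\delta},\qquad K(x,y)=a^{|x-y|},$$
where $\beta,\gamma,\delta>0$. Each shadowing field has covariance $\eta^2K(x,y)\varphi^{|t-t'|}$, and the cross-covariance of the two is $\kappa$ times this. Multipath fading has variance $\sigma_\xi^2\ge0$. It is independent across slots, across hops, and of the shadowing. By stationarity, a relay that never moves has QoS equal to $Q(1)$ in every slot.

### 3.2 Recursive Prediction

The Gaussian fields $U=\frac12\log(AB)$ and $U'=\frac12\log(A/B)$ are independent, and
$$V=\frac{e^{2U}}{1+\Theta},\qquad\Theta=2e^{U}\cosh U'.\tag{3.1}$$
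Define
$$s=\frac{\log 10}{10}\,\eta\sqrt{\frac{1+\kappa}2},\qquad\nu=\frac{\sigma_\xi^2}{(1+\kappa)\eta^2}.$$
Then $U=m+s(Y+\sqrt\nu\,\xi)$, where $Y$ has covariance $K(x,y)\varphi^{|t-t'|}$ and $\xi$ is standard noise. The product $s^2\nu$ does not depend on $\eta$. For neighboring $x,y$,
$$m(x)=-\ell\log\langle x\rangle+O(1),\qquad|m(x)-m(y)|\le C/\langle x\rangle.\tag{3.2}$$
The field $U'$ has the same form, with bounded mean and with $1-\kappa$ in place of $1+\kappa$.

Given $\mathscr F_t$, the field $Y(\cdot,t+1)$ is Gaussian, with mean $\mu_t$ and covariance $P_t$ given by the Kalman filter. Starting from $\mu_0=0$ and $P_0=K$,
$$\begin{aligned}G_t&=P_{t-1}(\cdot,X_t)\big/\sqrt{P_{t-1}(X_t,X_t)+\nu},\\ \mu_t&=\varphi(\mu_{t-1}+G_tz_t),\\ P_t&=\varphi^2(P_{t-1}-G_t\otimes G_t)+(1-\varphi^2)K.\end{aligned}\tag{3.3}$$
Here $z_t$ is the normalized innovation. Let $\mu'_t$ and $z'_t$ be the corresponding quantities for $U'$. Under every policy, $(z_t,z_t')$ is standard Gaussian in $\mathbb R^2$ and independent of $\mathscr F_{t-1}$, and the two fields are conditionally independent. By induction, $(1-\varphi^2)K\preceq P_t\preceq K$, so $|G_t|\le1$.

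Set $v_t(x)=P_t(x,x)$, and measure the size of recent innovations by
$$w_0=0,\qquad w_t=\varphi w_{t-1}+|z_t|+|z_t'|.$$
Then $|\mu_t|,|\mu_t'|\le w_t$ everywhere. Thus, the conditional means and variances of $U(x,t+1)$ and $U'(x,t+1)$ satisfy
$$M_t=m+s\mu_t,\quad\Sigma_t=s^2(v_t+\nu),\quad|M_t'|\le C+sw_t,\quad\Sigma_t'\le\Sigma_t.\tag{3.4}$$
The last inequality holds because the covariance of $U$ dominates that of $U'$.

Put $\lambda=(1-\varphi)^2/8$ and $\Psi_t=e^{\lambda w_t^2}$. Convexity gives
$$\Psi_t\le\varphi\Psi_{t-1}+(1-\varphi)e^{(z_t^2+z_t'^2)/4}.\tag{3.5}$$
The last exponential has mean $2$, so $\mathbb E\Psi_t\le2$ under every policy.

### 3.3 Where the Prediction Variance Is Largest

A *history* $\omega_t$ is a finite path, up to translation, together with the values of its innovations. It determines $\mu_t,P_t,w_t$.

**Lemma 1 (Forgetting).** *If two histories share their last $n$ positions, their kernels $P$ differ entrywise by at most $C\varphi^{2n}$. Moreover, $P_t$ differs entrywise by at most $C\varphi^{2n}+C(n)\nu$ from the kernel computed with $\nu=0$ from only the last $\min\{n,t\}$ positions.*

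**Definition 1 (Outbound Histories).** Given $n_0\ge2$, a history $\omega_t$, $t\ge2$, is *outbound in direction $u$* if $u=X_t-X_{t-1}$ is a move of maximal length and the last $\min\{n_0,t\}$ positions lie on the ray $X_t-[0,\infty)u$.

A further move by $u$ preserves this property.

**Lemma 2 (Variance Ordering).** *There are constants $b\in(0,1)$ and $n_0\ge2$ such that, among feasible positions:*

1. *$v_t(x)\ge v_t(X_t)+b$ for all $x\ne X_t$;*
2. *if $\omega_t$ is outbound in direction $u$, then $v_t(X_t+u)\ge v_t(x)+b$ for all $x\ne X_t+u$;*
3. *in slot $1$, moves of maximal length exceed all others in variance by at least $b$.*

*Proofs of Lemmas 1 and 2.* See Appendix A. ∎

## 4 Performance of 2-Stage Policies

### 4.1 The Policies

Each policy of [1] takes $X_{t+1}$ to be a feasible maximizer of an objective. With $V=V(x,t+1)$, the three objectives are
$$J_t^*(x)=\mathbb E[V|\mathscr F_t],\qquad J_t^{(1)}(x)=\frac1{\mathbb E[V^{-1}|\mathscr F_t]},\qquad J_t^{(2)}(x)=\frac{\mathbb E[V^{-2}|\mathscr F_t]}{\mathbb E[V^{-1}|\mathscr F_t]^3}.$$
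They define the *2-stage optimal policy* [1, Theorem 3] and the *first* and *second order heuristics* [1, Section 4.3.1]. Moments are evaluated exactly, and ties may be broken by any measurable rule.

For comparison, the *homogeneous policy* maximizes
$$I_t(x)=\mu_t(x)+s\,v_t(x),$$
breaking ties uniformly at random. It ignores path loss, and commutes with translations and reflections.

**Lemma 3 (Structure of the Objectives).** *Let $J$ be $J^*$ or $J^{(2)}$. If $x,y$ are feasible and $v_t(x)\ge v_t(y)$, then*
$$\log J_t(x)-\log J_t(y)\ge\tfrac12s^2\big(v_t(x)-v_t(y)\big)-Cs(1+w_t).\tag{4.1}$$
*For every $x$,*
$$\big|\log J_t(x)-2m(x)-2s^2\nu-2sI_t(x)\big|\le3\log\big(1+C_s\langle x\rangle^{-\ell}e^{2sw_t}\big).\tag{4.2}$$

**Lemma 4 (Motion in Calm Slots).** *There is a constant $\varepsilon>0$ with the following property. Call slot $t$ calm if $w_t\le\varepsilon s$. In a calm slot, the optimal, second order and homogeneous policies all move. If the history is outbound, continuing in the same direction is their unique choice. In a calm slot $1$, they make a move of maximal length. On the corridor, their history is outbound after any $n_1=n_0^2$ consecutive calm slots.*

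*Proofs of Lemmas 3 and 4.* See Appendix A. ∎

### 4.2 Polynomial Decay on the Plane

**Theorem 1 (QoS Decay).** *Consider one relay on the plane, and fix all parameters except $\eta$. There are $c,C,\eta_0>0$ such that the following hold for all $\eta\ge\eta_0$ and all $1\le t\le e^{c\eta^2}$.*

1. *Under the 2-stage optimal policy or the second order heuristic, $Q(t)\le Ct^{-\ell}Q(1)$.*
2. *Under the first order heuristic, $Q(t)\ge Q(1)/2$.*

*Proof of Theorem 1.* See Appendix C. ∎

Thus, solving each 2-stage program exactly can be worse than using its first order relaxation, by a factor exponential in the shadowing power.

### 4.3 A Square Root Law on the Corridor

Theorem 1 covers a period in which the relay is unlikely ever to turn. It leaves open whether path loss eventually restores a positive steady state QoS. On the corridor, it does not.

**Theorem 2 (QoS Collapse).** *Consider one relay on the corridor, and fix all parameters except $\eta$, with $\ell>1$. There are $c,\eta_0>0$ such that, for every $\eta\ge\eta_0$, the 2-stage optimal policy and the second order heuristic satisfy*
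$$c_sT^{1/2-\theta}\le\sum_{t=1}^TQ(t)\le C_sT^{1/2+\theta}\qquad\text{for all }T\ge1,$$
*where $\theta=e^{-c\eta^2}$. Moreover, $c_sT\le\mathbb E\langle X_T\rangle^2\le C_sT$.*

*Proof of Theorem 2.* See Appendices B and C. ∎

**Remark 1.** Every causal policy has $Q(t)\le C_s$, by (4.2) and (3.5), and staying still accumulates $TQ(1)$. In the setting of Theorem 2, the best causal policy therefore beats the 2-stage optimal one by a factor between $c_sT^{1/2-\theta}$ and $C_sT^{1/2+\theta}$. The failure also affects rate and outage. Since $\log(1+V)\le V$, the average rate tends to zero. By Markov's inequality, so does the expected fraction of slots that meet any fixed positive SINR target. ∎

**Remark 2.** The threshold $\eta_0$ depends on $\gamma$ and on the other parameters, and we do not estimate it numerically. We make no claim about the parameter values simulated in [1]. Nor do we contradict [1, Theorem 7] read as a limit $\gamma\to\infty$ with $\eta$ and the horizon fixed. Our results show that no value of $\gamma$ makes that guarantee exact for all shadowing powers, and that its slack can accumulate to the entire QoS. ∎

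## 5 Conclusions

For a single relay under sufficiently strong shadowing, the approximate monotonicity of 2-stage optimal motion control cannot be improved to any constant factor guarantee that is uniform in the size of the terrain. On a corridor with $\ell>1$, the accumulated QoS grows essentially as the square root of the horizon. The smallest shadowing power at which this happens, and the infinite horizon behavior on the plane, remain open.

## 6 Appendices

### 6.1 Appendix A: Proofs of Lemmas 1–4

#### Proof of Lemma 1

View kernels as quadratic forms on finitely supported vectors $\mathbf y$. The measurement update at position $x$ is
$$\mathcal U(P)[\mathbf y]=\min_{r\in\mathbb R}\{P[\mathbf y-r\mathbf e_x]+r^2\nu\}.$$
It is monotone in $P$, and $\mathcal U((1+d)P)\preceq(1+d)\mathcal U(P)$ for $d\ge0$. The full update $\mathcal T(P)=\varphi^2\mathcal U(P)+(1-\varphi^2)K$ dominates $\mathcal U(P)$, since $\mathcal U(P)\preceq K$. Hence
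$$\tilde P\preceq(1+d)P\quad\Longrightarrow\quad\mathcal T(\tilde P)\preceq(1+\varphi^2d)\mathcal T(P).$$
This is the familiar contraction of the Riccati map; cf. [10]. Initially, the hypothesis holds in both directions with $d=\varphi^2/(1-\varphi^2)$. After $n$ common updates, $\pm(P-\tilde P)\preceq d\varphi^{2n}K$, which bounds every entry.

For the second claim, start one recursion from $K$. Then note that (3.3) is Lipschitz in $(P,\nu)$ in the supremum norm, because $P(x,x)\ge1-\varphi^2$. ∎

#### Proof of Lemma 2

It suffices to treat $\nu=0$, using only the last $n_0$ observations, and to obtain positive margins independent of $n_0$. Lemma 1 then transfers them, on taking first $n_0$ and then $s$ large. Put
$$R_x=Y(x,t+1)-\varphi a^{|x-X_t|}Y(X_t,t),\qquad\operatorname{Var}R_x=1-\varphi^2a^{2|x-X_t|}.$$
Here and below, the path is treated as deterministic. For $t=1$, we have $v_1(x)=\operatorname{Var}R_x$, which gives part 3.

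For part 1, $v_t(X_t)=1-\varphi^2$. Revealing the whole field up to slot $t-1$ only reduces variances, so $v_t(x)\ge1-\varphi^2+\varphi^2(1-\varphi^2)(1-a^2)$ for $x\ne X_t$.

For part 2, distances add along a ray, so $R_{X_t+u}$ is uncorrelated with all the observations used. Thus $v_t(X_t+u)=1-\varphi^2a^{2|u|}$. For any feasible $x$, projecting $R_x$ on $Y(X_{t-1},t-1)$ gives
$$v_t(x)\le1-\varphi^2a^{2|x-X_t|}-\varphi^4\big(a^{|x-X_{t-1}|}-a^{|x-X_t|+|u|}\big)^2.$$
If $x\ne X_t+u$, then either $|x-X_t|<|u|$, or the last bracket is nonzero by the strict triangle inequality. There are finitely many cases. ∎

#### Proof of Lemma 3

All expectations are conditional on $\mathscr F_t$. Let $q(y)=\min\{e^y,e^{2y}\}$. By (3.1),
$$\tfrac13q(U)e^{-|U'|}\le V\le q(U).\tag{6.1}$$
Independence, Jensen's inequality and (3.4) give $\log J^*=\log\mathbb Eq(U)+O(s(1+w_t))$. Shifting the mean of $U$ by $d$ changes $\log\mathbb Eq(U)$ by at most $2|d|$, and the means at two feasible positions differ by at most $C+2sw_t$. Also, $q(y+d)\ge e^dq(y)$ for $d\ge0$. So, for an independent standard normal $Z$ and $d\ge0$,
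$$\mathbb Eq(U+\sqrt d\,Z)\ge\mathbb Eq(U)\,\mathbb E[e^{\sqrt dZ};Z\ge0]\ge\tfrac12e^{d/2}\,\mathbb Eq(U).\tag{6.2}$$
This proves (4.1) for $J^*$.

Tilting by $e^{2U}$ gives $J^*=e^{2M+2\Sigma}\,\tilde{\mathbb E}(1+\Theta)^{-1}$, where $\tilde{\mathbb E}\Theta\le2e^{M+|M'|+3\Sigma}$. Jensen's inequality, (3.2) and (3.4) now give (4.2) for $J^*$.

For $j=1,2$, tilting by $e^{-2jU}$ gives
$$\mathbb EV^{-j}=e^{-2jM+2j^2\Sigma}\,\tilde{\mathbb E}_j(1+\Theta)^j.$$
Under this tilt, the $L^j$ norm of $\Theta$ is at most $2e^{M-2j\Sigma+|M'|+j(\Sigma+\Sigma')/2}\le2e^{M+|M'|}$. Therefore
$$|\log J^{(2)}-2M-2\Sigma|\le3\log(1+2e^{M+|M'|}),$$
which yields both claims for $J^{(2)}$. ∎

#### Proof of Lemma 4

If $\varepsilon$ is small, then by (4.1) a variance advantage of $b$ is decisive in a calm slot. The same holds for $I_t$. Lemma 2 gives all claims but the last.

Consider the $n_0^2$ positions reached from consecutive calm slots. Each is reached by a nonzero move. If one of the corresponding histories is outbound, so are all later ones. Otherwise, each position lies strictly between the minimum and the maximum of the preceding $n_0-1$ positions.

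Split the positions into $n_0$ blocks of length $n_0$. From each block to the next, the maximum then strictly decreases and the minimum strictly increases. The first block has range at most $n_0-1$, so this is impossible. ∎

### 6.2 Appendix B: Near Ties & The Corrector

This appendix concerns the corridor. "The policy" is any of the three policies of Lemma 4, unless specified.

#### 6.2.1 Slowly Varying Weights

Let $\rho=1/(4\gamma)$. Call $\chi:\mathbb Z\to(0,\infty)$ *tame* if $\chi(y)\le Le^{\rho|x-y|}\chi(x)$ for all $x,y$. The constant $L\ge1$ is fixed large enough to cover the powers $\langle x\rangle^r$, $-2\ell\le r\le2$, their positive linear combinations, and the functions in Appendix C that are within absolute constant factors of these.

**Lemma 5 (Decoupling).** *For tame $\chi$, $\mathbb E[\chi(X_t)\Psi_t]\le C\,\mathbb E\chi(X_t)$.*

*Proof.* By (3.5), $\Psi_t\le1+\sum_{k<t}\varphi^ke^{(z_{t-k}^2+z_{t-k}'^2)/4}$. In the $k$-th term, replace $\chi(X_t)$ by $\chi(X_{t-k})$, use independence of $X_{t-k}$ and the innovations of slot $t-k$, and replace back. The result is at most $2L^2(\varphi e^{2\rho})^k\mathbb E\chi(X_t)$, and $\varphi e^{2\rho}<1$. ∎

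We also need a pathwise bound. Let $\lambda_1=4\lambda^2$ and $Z=\sum_{j=t_0+1}^t(z_j^2+z_j'^2)$. Young's convolution inequality gives $\sum_{j=t_0+1}^tw_j^2\le2(1-\varphi)^{-2}(w_{t_0}^2+Z)$. Hence
$$\exp\Big(\lambda_1\sum_{j=t_0+1}^tw_j^2\Big)\le\Psi_{t_0}e^{Z/4},\qquad\mathbb Ee^{Z/4}=2^{t-t_0}.\tag{6.3}$$

#### 6.2.2 Near Ties

Let $\Delta_t$ be the minimum of $|I_t(x)-I_t(y)|$ over distinct feasible $x,y$. Once the relay has moved, let $k_t\ge1$ be the length of its current stay, so that $X_t=\dots=X_{t-k_t+1}\ne X_{t-k_t}$. After a long stay, the two neighbors are almost tied. The next lemma shows that long stays are rare enough to compensate.

**Lemma 6 (Near Ties).** *There is a constant $n_2$ such that, with $t_0=\max\{t-k-n_2,0\}$ and any $\mathscr F_{t_0}$-measurable $d>0$,*
$$\mathbb E\big[e^{\lambda_1w_t^2};\,k_t=k,\ \Delta_t\le d\,\big|\,\mathscr F_{t_0}\big]\le Cd\,e^{-(1+2\rho)k}\Psi_{t_0}.\tag{6.4}$$
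*The history up to $t_0$ may be arbitrary. Consequently, for tame $\chi$ and constant $d>0$,*
$$\mathbb E\big[\langle X_t\rangle\chi(X_t)e^{\lambda_1w_t^2};\,X_t\ne0,\ \Delta_t\le d/\langle X_t\rangle\big]\le Cd\,\mathbb E\chi(X_t).\tag{6.5}$$

*Proof.* Put $n=t-t_0$. Fix one of the at most $3^n$ continuations of the path with $k_t=k$, and a feasible pair $x\ne y$. Along this path, $I_t(x)-I_t(y)$ is affine in the innovations, and the coefficient of $z_j$ is $\varphi^{t-j+1}(G_j(x)-G_j(y))$.

The sum of the squared coefficients over all $j\le t$ is the variance of the projection of $Y(x,t+1)-Y(y,t+1)$ on the observations along this fixed path. If the pair contains $X_t$, the covariance of this difference with the observation $Y+\sqrt\nu\xi$ of slot $t$ has modulus $\varphi(1-a)$. Otherwise, its covariance with the observation of slot $t-k$ has modulus $\varphi^{k+1}(1-a^2)$. Since $\nu\le1$, the sum is at least $\varphi^{2k+2}(1-a)^2/2$.

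Indices $j\le t_0$ contribute at most $4\varphi^{2(k+n_2)+2}/(1-\varphi^2)$. For a suitable $n_2$, the coefficients with $j>t_0$ therefore have Euclidean norm at least $c\varphi^k$. Weighting by $e^{Z/4}$ doubles the variances of the innovations, so
$$\mathbb E\big[e^{Z/4};\,|I_t(x)-I_t(y)|\le d\,\big|\,\mathscr F_{t_0}\big]\le C2^nd\varphi^{-k},$$
where $I_t$ is computed along the fixed path.

By Lemma 4, on $\{k_t=k\}$ none of the slots $t-k+1,\dots,t-1$ is calm. Thus (6.3) gives
$$e^{\lambda_1w_t^2}\le e^{-\lambda_1\varepsilon^2s^2(k-1)}\Psi_{t_0}e^{Z/4}$$
on this event. Summing over paths and pairs bounds the left side of (6.4) by $Cd(6/\varphi)^ke^{-\lambda_1\varepsilon^2s^2(k-1)}\Psi_{t_0}$. This proves (6.4) for large $s$.

For (6.5), split according to $k_t$, and replace $X_t$ by $X_{t_0}$ in both the weight and the threshold, with $X_0=0$. Apply (6.4) and Lemma 5, and then replace $\chi(X_{t_0})$ by $\chi(X_t)$. The replacements cost at most $C(1+n)^2e^{2\rho n}$, so the sum over $k$ converges. ∎

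#### 6.2.3 The Corrector

Under the homogeneous policy, histories form a Markov chain, which may be started from any history $\omega$. Write $u_t=X_{t+1}-X_t$. Counting slots from the start of this chain, define
$$h(\omega)=\mathbb E_\omega\sum_{j\ge0}\alpha^ju_j,\qquad0<\alpha<1.$$
Such discounted correctors are standard; cf. [11]. The function $h$ is bounded, is odd under reflection, and satisfies
$$h(\omega)=\mathbb E_\omega[u_0+\alpha h(\omega_1)].\tag{6.6}$$
Let $\mathcal R$ be the set of calm histories that are outbound to the right, and $-\mathcal R$ its mirror image. Put $H=\sup_{\mathcal R}|h|$.

**Lemma 7 (Corrector).** *For all $\alpha$ sufficiently close to $1$, depending on $s$, and with constants independent of $\alpha$,*
$$|h(\omega)|\le H+C(1+w(\omega)^2),\qquad h\ge H/2\ \text{ on }\mathcal R,\qquad1\le H\le C_s.$$

*Proof.* **Step 1.** *The first bound holds.*

Let $\tau$ be the hitting time of $\mathcal R\cup-\mathcal R$, and $w=w(\omega)$. By Lemma 4, $\tau>j(n_1+1)$ requires at least $j$ of the next $j(n_1+1)$ slots not to be calm. By (6.3), this has probability at most
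$$e^{\lambda w^2}2^{j(n_1+1)}e^{-\lambda_1j\varepsilon^2s^2}\le e^{\lambda w^2-j}.$$
So $\mathbb E\tau\le C(1+w^2)$, and $|h(\omega)|\le\mathbb E\tau+H$. ★

**Step 2.** *The oscillation of $h$ on $\mathcal R$ is at most $(H+1)/4$.*

Run two copies from $\omega,\tilde\omega\in\mathcal R$ with the same innovations, and let $N=\lceil s^3\rceil$. Now let $\tau$ be the first $j$ such that either

- $j\le N$ and one of the copies is not calm, or
- $j>N$, and $\max_{1\le i\le j}|z_i|>j$ or the first copy has $\Delta_j\le\varphi^{j/2}$.

We claim that the copies make the same move in every slot $j<\tau$. For $j\le N$, both move right. For $j>N$, argue by induction. Lemma 1 gives $\|G_i-\tilde G_i\|_\infty\le C\varphi^{2i}$ for $1\le i\le j$, so by (3.3),
$$\|I_j-\tilde I_j\|_\infty\le2\varepsilon s\varphi^j+C\sum_{i=1}^j\varphi^{j+i}|z_i|+Cs\varphi^{2j}\le Cj\varphi^j<\tfrac12\varphi^{j/2}.$$
The two copies thus have the same unique maximizer.

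For $j\le N$, the event $\{\tau=j\}$ requires $|z_j|+|z_j'|>(1-\varphi)\varepsilon s$, and so has probability at most $Ce^{-cs^2}$. For $j>N$, it implies $k_j\le j-N$. In (6.4) we then have $t_0\ge N-n_2$, and (3.5) gives
$$\mathbb E\Psi_{t_0}\le\varphi^{N-n_2}e^{\lambda\varepsilon^2s^2}+2\le3.$$
Summing (6.4) over $k$ and adding a Gaussian tail bound gives $\mathbb P(\tau=j)\le C\varphi^{j/2}$.

The Markov property at $\tau$, Step 1, and Cauchy–Schwarz with $\mathbb Ew_j^4\le Cs^4$ now yield
$$|h(\omega)-h(\tilde\omega)|\le\sum_j\Big(2H\,\mathbb P(\tau=j)+Cs^2\,\mathbb P(\tau=j)^{1/2}\Big)\le\frac{H+1}4$$
for large $s$. ★

**Step 3.** *We have $H\ge1$, and $h\ge H/2$ on $\mathcal R$.*

Take $\alpha^N\ge3/4$. From $\omega\in\mathcal R$, the first $N$ moves are to the right, except with probability $CNe^{-cs^2}$. By Step 1,
$$h(\omega)\ge N/2-H-Cs^2\ge2-H.$$
Hence $H\ge1$ and $\inf_{\mathcal R}h>-H$, so $\sup_{\mathcal R}h=H$. Step 2 gives the claim. ★

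**Step 4.** *We have $H\le C_s$.*

We exhibit an event on which the relay turns around. Start in $\mathcal R$, and require all innovations of the next $N_1+1+N_2$ slots to lie in $[-1,1]$, with one exception: in slot $t_*=N_1+1$, require $|z_{t_*}+A_0s|\le1$. The constants $A_0,N_1,N_2$ are chosen below. The relay moves right until $t_*$. Translate so that $X_{t_*}=0$.

Let $\sigma_*=\sqrt{1-a^2\varphi^2}$. Along a noiseless straight run, the innovation is $(Y(0,t_*)-a\varphi Y(-1,t_*-1))/\sigma_*$. Its gain is
$$G^\circ(x)=\begin{cases}a^{|x|}(1-\varphi^2)/\sigma_*,&x<0,\\a^x\sigma_*,&x\ge0.\end{cases}$$
This function is strictly increasing on $x\le0$, and $G^\circ(-1)<G^\circ(1)$. By Lemma 1 and (3.3), uniformly in $x$ and $0\le j\le N_2$,
$$I_{t_*+j}(x)/s=-A_0\varphi^{j+1}G^\circ(x)+v_{t_*+j}(x)+\text{error}.$$
For any fixed $A_0$, the error is smaller than $b/3$ in modulus if first $N_1$ and then $s$ is large.

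At position $-j$, the first term strictly favors the left move. Since $0\le v\le1$, we can choose $A_0$ so that, ignoring the error, the left move wins by at least $1$ for all $j<n_0$. For $j\ge n_0$, the history is outbound to the left, and Lemma 2 supplies a margin $b$. So the relay keeps moving left. For a large constant $N_2$, the final history is calm, and thus lies in $-\mathcal R$, where $h\le0$.

Our event has a probability $\pi_s>0$ that is independent of $\omega$ and $\alpha$. By Step 1,
$$h(\omega)\le N_1+N_2+1+(1-\pi_s)H+Cs^2.$$
Taking the supremum over $\mathcal R$ gives $H\le C_s$. ∎

#### 6.2.4 The Drift Estimate

Now let the relay follow the optimal policy or the second order heuristic, and assume $\ell>1$. For $\Lambda:\mathbb Z\to\mathbb R$, define
$$\dot\Lambda(x)=\tfrac12\big(\Lambda(x+1)-\Lambda(x-1)\big),\qquad\ddot\Lambda(x)=\Lambda(x+1)-2\Lambda(x)+\Lambda(x-1),$$
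and put $\Gamma_t=\Lambda(X_t)+\dot\Lambda(X_t)h(\omega_t)$. For $u\in\{-1,0,1\}$, we have the exact identities
$$\Lambda(x+u)-\Lambda(x)=u\dot\Lambda(x)+\tfrac12u^2\ddot\Lambda(x),\qquad\dot\Lambda(x+u)-\dot\Lambda(x)=\tfrac12u\big(\ddot\Lambda(x)+\ddot\Lambda(x+u)\big).$$
They give
$$\mathbb E[\Gamma_{t+1}-\Gamma_t]=S_t(\ddot\Lambda)+D_t,\tag{6.7}$$
where
$$\begin{aligned}S_t(\psi)&=\tfrac12\mathbb E\big[\psi(X_t)u_t^2+(\psi(X_t)+\psi(X_{t+1}))\,u_th(\omega_{t+1})\big],\\D_t&=\mathbb E\big[\dot\Lambda(X_t)\big(u_t+h(\omega_{t+1})-h(\omega_t)\big)\big].\end{aligned}$$
The linear functional $S_t$ measures spreading, and $D_t$ measures the pull of path loss. Both scale with $H$, but the second carries an exponentially small factor.

**Lemma 8 (Spreading Dominates Drift).** *There are $\vartheta=Ce^{-cs^2}$ and an integer $x_0=x_0(s)\ge1/\rho$ such that, for $t>n_1$:*

1. *if $\psi$ is tame, then $cH\,\mathbb E\psi(X_t)\le S_t(\psi)\le CH\,\mathbb E\psi(X_t)$;*
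2. *if $\chi$ is tame, $|\dot\Lambda(x)|\le\chi(x)$ for $|x|\le x_0$, and $|\dot\Lambda(x)|\le\langle x\rangle\chi(x)$ for $|x|>x_0$, then*
$$|D_t|\le\vartheta H\,\mathbb E\chi(X_t)+o(1),$$
*where $o(1)\to0$ as $\alpha\uparrow1$, for fixed $s,t,\Lambda$.*

*Proof.* Put $\varepsilon_1=\varepsilon\varphi^{n_1}$. Since $w_t\ge\varphi^jw_{t-j}$, the inequality $w_t\le\varepsilon_1s$ makes slots $t-n_1,\dots,t$ calm. By Lemma 4, it implies $\omega_t\in\mathcal R\cup-\mathcal R$. For the complementary event, Lemma 5 gives
$$\mathbb E[\chi(X_t)(1+w_t^2);\,w_t>\varepsilon_1s]\le Ce^{-cs^2}\mathbb E\chi(X_t).\tag{6.8}$$

On $\{w_{t+1}\le\varepsilon_1s\}$, Lemma 7 gives $u_th(\omega_{t+1})\ge H/2$. Everywhere, $|h(\omega_{t+1})|\le CH(1+w_{t+1}^2)$. Part 1 follows from (6.8) and Lemma 5 in slot $t+1$, because $\psi(X_{t+1})\asymp\psi(X_t)$.

For part 2, let $E_t$ be the event that $X_{t+1}$ is not the unique feasible maximizer of $I_t$. Consider the conditional mean of $u_t+h(\omega_{t+1})-h(\omega_t)$ given $\mathscr F_t$. Off $E_t$, it equals $(1-\alpha)\mathbb E[h(\omega_{t+1})|\mathscr F_t]$ by (6.6), and this contributes $o(1)$ by Lemma 7. On $E_t$, its modulus is at most $CH(1+w_t^2)$.

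By Lemma 4, $E_t\subseteq\{w_t>\varepsilon_1s\}$. So (6.8) handles the region $|X_t|\le x_0$.

On $E_t\cap\{|X_t|>x_0,\ j\le w_t<j+1\}$, the estimates (4.2) and (3.2) force
$$\Delta_t\le d_j/\langle X_t\rangle,\qquad d_j=C+C_sx_0^{1-\ell}e^{2s(j+1)}.$$
By (6.5), these events contribute at most
$$CH\,\mathbb E\chi(X_t)\sum_{j\ge\varepsilon_1s-1}(1+j)^2e^{-\lambda_1j^2}d_j\le\big(Ce^{-cs^2}+C_sx_0^{1-\ell}\big)H\,\mathbb E\chi(X_t).$$
Since $\ell>1$, a sufficiently large $x_0$ completes the proof. ∎

### 6.3 Appendix C: Proofs of Theorems 1 and 2

#### Proof of Theorem 1

By (6.1) and (6.2), applied without conditioning,
$$Q(1)\ge e^{s^2/2-Cs}.\tag{6.9}$$
The pair $(A,B)$ at $(x,t)$ has the law of the pair at $(0,1)$, with each entry multiplied by a factor at most $C\langle x\rangle^{-\ell}$. The SINR is increasing in each entry, and multiplying both by $d$ multiplies it by at most $\max\{d,d^2\}$. Hence
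$$\mathbb EV(x,t)\le C\langle x\rangle^{-\ell}Q(1).\tag{6.10}$$

*Part 1.* Put $c_1=\lambda\varepsilon^2$, and fix a constant integer $k\ge1$ with $\varphi^{2k-2}/(2\lambda)\le c_1/4$. For $t\le4k$, sum (6.10) over all reachable positions.

For $t>4k$, let $E$ be the event that some slot up to $t-k$ is not calm. Then $\mathbb P(E)\le2te^{-c_1s^2}$. Off $E$, Lemma 4 gives $X_{t-k+1}=(t-k)u$ for one of the four diagonal moves $u$. So $X_t$ lies in a deterministic set of at most $4(2k+1)^2$ points, all of norm at least $t/2$. By (6.10),
$$\mathbb E[V(X_t,t);E^c]\le Ct^{-\ell}Q(1).$$

A small probability for $E$ is not enough, since the mean SINR is itself carried by rare events. We use instead that $E$ is determined $k$ slots earlier. For each $x$, since $V\le e^U$,
$$\mathbb E[V(x,t)|\mathscr F_{t-k}]\le Ce^{s^2/2+s\varphi^{k-1}w_{t-k}}\le Ce^{s^2/2+c_1s^2/4}\,\Psi_{t-k}^{1/2}.$$
Sum over the at most $4t^2$ reachable positions, and apply Cauchy–Schwarz and (6.9). This gives
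$$\mathbb E[V(X_t,t);E]\le Ct^{5/2}e^{Cs-c_1s^2/4}Q(1).$$
For a small constant $c$, this is at most $t^{-\ell}Q(1)$ whenever $t\le e^{c\eta^2}$.

*Part 2.* The first order heuristic minimizes
$$\mathbb E[V^{-1}|\mathscr F_j]=e^{-2M_j+2\Sigma_j}+2e^{-M_j+(\Sigma_j+\Sigma'_j)/2}\cosh M'_j.\tag{6.11}$$
Consider the filter of a relay that stays at the origin. The process $Y(x,\cdot)-a^{|x|}Y(0,\cdot)$ is independent of $Y(0,\cdot)$, and likewise for the second field. Hence $\mu_j(x)=a^{|x|}\mu_j(0)$ and $\Sigma_j'(x)\ge\Sigma_j'(0)$. By Lemma 2, $\Sigma_j(x)\ge\Sigma_j(0)+bs^2$ at each neighbor $x$. Therefore, if
$$\mu_j(0)\ge-bs/8\quad\text{and}\quad|\mu_j'(0)|\le bs/8,\tag{6.12}$$
both terms of (6.11) are strictly smallest at the origin.

Let $E'$ be the event that (6.12) fails for some $j<t$. Off $E'$, the heuristic has $X_t=0$. Tilting by $e^{U(0,t)}$ leaves the law of $\mu_j'(0)$ unchanged, and shifts $\mu_j(0)$ by $s\varphi^{t-1-j}\operatorname{Var}\mu_j(0)\ge0$. Both variables are Gaussian with variance at most $1$, and are centered before the tilt. So
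$$\mathbb E[V(0,t);E']\le Ce^{s^2/2}\cdot3te^{-b^2s^2/128}.$$
By (6.9), this is at most $Q(1)/2$ for $t\le e^{c\eta^2}$, if $c$ is small. Since $\mathbb EV(0,t)=Q(1)$, the claim follows. ∎

#### Proof of Theorem 2

Let $\theta=C_1\vartheta\le1/4$, where $C_1$ is a large constant. It suffices to prove the bounds with this $\theta$, since $\theta\le e^{-c\eta^2}$ for a smaller $c$ and large $\eta$.

In each of Steps 1–3, we sum (6.7) over $n_1<t<T$, apply Lemma 8, use $1\le H\le C_s$, and let $\alpha\uparrow1$ with $T$ fixed. The initial term $\mathbb E\Gamma_{n_1+1}$, and all slots up to $n_1+1$, are absorbed in $C_s$. For the final term we use
$$|\Gamma_T-\Lambda(X_T)|\le C_s|\dot\Lambda(X_T)|\Psi_T,\tag{6.13}$$
together with Lemma 5.

**Step 1.** *We have $\mathbb E\langle X_T\rangle^2\le C_sT$ and $\mathbb E\langle X_T\rangle^4\le C_sT^2$.*

Take $\Lambda(x)=x^2$ and $\chi=2\langle x_0\rangle$. Each increment is at most $C_s$. The mean of (6.13) is at most $C_sT$, because $|X_T|\le T$. This gives the first bound.

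Next take $\Lambda(x)=x^4$, so that $\dot\Lambda=4x^3+4x$ and $\ddot\Lambda=12x^2+2$, with $\chi=C_s\langle x\rangle^2$. Each increment is at most $C_s\mathbb E\langle X_t\rangle^2\le C_sT$. The mean of (6.13) is at most $C_sT\,\mathbb E\langle X_T\rangle^2\le C_sT^2$. ★

**Step 2.** *For $r\in\{1+2\theta,2\}$,*
$$\sum_{t\le T}\mathbb E\langle X_t\rangle^{r-2}\le C_s\mathbb E\langle X_T\rangle^r.\tag{6.14}$$

Let $\Lambda$ be even, with $\Lambda(0)=0$ and $\ddot\Lambda=\psi$, where
$$\psi(x)=\begin{cases}e^{\rho|x|},&|x|\le x_0,\\e^{\rho x_0}\big(\langle x\rangle/\langle x_0\rangle\big)^{r-2},&|x|>x_0.\end{cases}$$
Since $x_0\ge1/\rho$, the function $\log\psi$ is $\rho$-Lipschitz, so $\psi$ is tame. We have $|\dot\Lambda(x)|\le\sum_{y=0}^{|x|}\psi(y)$. For $|x|\le x_0$, this is at most $C\psi(x)$. For $|x|>x_0$, it is at most
$$C\psi(x_0)+\frac{\langle x\rangle\psi(x)}{r-1}\le\frac C\theta\langle x\rangle\psi(x).$$
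So Lemma 8 applies with $\chi=C\psi/\theta$, and gives
$$\mathbb E[\Gamma_{t+1}-\Gamma_t]\ge(c-C/C_1)H\,\mathbb E\psi(X_t)-o(1).$$
The coefficient is positive for large $C_1$. Finally, $\psi\ge c_s\langle x\rangle^{r-2}$ and $\Lambda+|\dot\Lambda|\le C_s\langle x\rangle^r$, which gives (6.14). ★

With $r=2$, (6.14) gives $\mathbb E\langle X_T\rangle^2\ge c_sT$. With $r=1+2\theta$, Step 1 and Jensen's inequality give
$$\sum_{t\le T}\mathbb E\langle X_t\rangle^{-2\ell}\le C_sT^{1/2+\theta}.\tag{6.15}$$

**Step 3.** *We have $\sum_{t\le T}\mathbb E\langle X_t\rangle^{-2\ell}\ge c_sT^{1/2-\theta}$.*

Take $r=1-2\theta$ and $\Lambda(x)=\langle x\rangle^r$. Then $0<\ddot\Lambda(0)\le2$, and $-\ddot\Lambda(x)\asymp\theta\langle x\rangle^{r-2}$ for $x\ne0$. Thus $\ddot\Lambda=\psi_1-\psi_2$, with tame functions
$$\psi_1=3\langle x\rangle^{-2\ell},\qquad\psi_2\asymp\theta\langle x\rangle^{r-2}+\langle x\rangle^{-2\ell}.$$
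Since $|\dot\Lambda|\le C\langle x\rangle^{r-1}$, we may take $\chi=C\langle x\rangle^{r-2}+C_s\langle x\rangle^{-2\ell}$. Lemma 8 gives
$$\mathbb E[\Gamma_{t+1}-\Gamma_t]\le C_s\mathbb E\langle X_t\rangle^{-2\ell}-(c\theta-C\vartheta)H\,\mathbb E\langle X_t\rangle^{r-2}+o(1).$$
For large $C_1$, the middle term may be dropped. As $\dot\Lambda$ is bounded and $X_1=0$, summation gives
$$\mathbb E\langle X_T\rangle^r\le C_s\sum_{t\le T}\mathbb E\langle X_t\rangle^{-2\ell}.$$
By the second and fourth moment bounds and the Paley–Zygmund inequality, $\mathbb P(\langle X_T\rangle^2\ge c_sT)\ge c_s$. The left side is therefore at least $c_sT^{r/2}$. ★

**Step 4.** *From positions to QoS.*

Under either policy, $Q(t+1)=\mathbb EJ_t^*(X_{t+1})$. Put $\chi(x)=\langle x\rangle^{-2\ell}$. By (4.2) and (3.2), the logarithm of $J_t^*(X_{t+1})/\chi(X_t)$ has modulus at most $C_s(1+w_t)$. Hence
$$c_s\chi(X_t)/\Psi_t\le J_t^*(X_{t+1})\le C_s\chi(X_t)\Psi_t.$$
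Lemma 5, and the inequality $(\mathbb E\chi(X_t))^2\le\mathbb E[\chi(X_t)\Psi_t]\,\mathbb E[\chi(X_t)/\Psi_t]$, give
$$c_s\mathbb E\langle X_t\rangle^{-2\ell}\le Q(t+1)\le C_s\mathbb E\langle X_t\rangle^{-2\ell}.$$
Combining this with (6.15) and Step 3 proves the theorem. ∎

## References

[1] D. S. Kalogerias and A. P. Petropulu, "Spatially controlled relay beamforming: 2-stage optimal policies," arXiv:1705.07463, 2017.

[2] D. S. Kalogerias and A. P. Petropulu, "Mobile beamforming & spatially controlled relay communications," arXiv:1603.04834, 2016.

[3] A. Dimas, D. S. Kalogerias, and A. P. Petropulu, "Cooperative beamforming with predictive relay selection for urban mmWave communications," arXiv:1907.12616, 2019.

[4] S. Evmorfos, K. I. Diamantaras, and A. P. Petropulu, "Reinforcement learning for motion policies in mobile relaying networks," *IEEE Trans. Signal Process.*, vol. 70, 2022.

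[5] S. Guha, K. Munagala, and P. Shi, "Approximation algorithms for restless bandit problems," arXiv:0711.3861, 2007.

[6] J. Lamperti, "Criteria for the recurrence or transience of stochastic process. I," *J. Math. Anal. Appl.*, vol. 1, 1960.

[7] N. Georgiou and A. R. Wade, "Non-homogeneous random walks on a semi-infinite strip," arXiv:1402.2558, 2014.

[8] C. H. Lo and A. R. Wade, "Non-homogeneous random walks on a half strip with generalized Lamperti drifts," arXiv:1512.04242, 2015.

[9] C. da Costa, M. V. Menshikov, and A. R. Wade, "Stochastic billiards with Markovian reflections in generalized parabolic domains," arXiv:2107.13976, 2021.

[10] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM J. Control Optim.*, vol. 31, 1993.

[11] C. Kipnis and S. R. S. Varadhan, "Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions," *Comm. Math. Phys.*, vol. 104, 1986.
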